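# Quantum Safe-Set Bayesian Optimization with a Dimension-Free Regret Exponent and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape control in fuselage assembly requires optimizing a noisy response without ever applying an unsafe load. Liu et al. (2025) combined safe sets with quantum mean estimation. For the squared-exponential kernel in $d$ dimensions, they proved regret of order $(\log T)^{3(d+1)/2}\log\log T$ over $T$ queries, measured against the best configuration certified so far. We strengthen both the comparator and the rate. Under a constraint qualification, our algorithm is safe with probability $1-\delta$, even if the constraint is observed with noise. When there are finitely many optimizers, its regret against the global feasible optimum is $O(\log T\cdot\log(\log T/\delta))$, so the exponent does not depend on $d$. For noisy constraints we prove a matching lower bound, iterated logarithm included. For the original comparator, with no constraint qualification and arbitrary safe sets, we obtain regret $O\big((\log T)^{d+1}(\log\log T)^{-d}\log(\log T/\delta)\big)$. This rate is also optimal when the safe sets are supplied externally and revised at up to $\log T$ fixed times.

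## 1 Introduction

Two fuselage sections rarely meet exactly. Before they are joined, actuators deform one of them to close the gap. The forces must be found by trial, each trial is costly and noisy, and a poorly chosen load can damage the composite. This is an instance of safe Bayesian optimization (BO): maximize an unknown function $f$ while every trial satisfies an unknown constraint $g\ge0$.

Liu et al. (2025) proposed Q-Safe BO for this problem. At each stage it forms a nominal safe set, selects a configuration in it, and estimates the response by Quantum Monte Carlo (QMC). Their main theorem bounds the *nominal-set regret*, which compares each selection with the best point of the current nominal set.

That theorem leaves three issues open. First, nominal-set regret can be zero while the method stays far from the true optimum. Second, the exponent $3(d+1)/2$ grows with the number of actuators, and equals $13.5$ in their eight-actuator study. Third, there is no lower bound, so the cost of safety is unknown.

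Write

$$\Gamma_T=\frac{(\log T)^{d+1}}{(\log\log T)^d},\qquad \lambda_{T,\delta}=\log\frac{\log T}{\delta}.$$

Our contributions are as follows.

- **Regret against the true optimum (Theorem 1).** Under a constraint qualification, one safe algorithm has regret $O(\Gamma_T\lambda_{T,\delta})$ uniformly over instances, and $O(\lambda_{T,\delta}\log T)$ on each instance with finitely many optimizers. A variant removes the finiteness condition at the cost of an arbitrarily slowly growing factor.
- **Nominal-set regret (Theorem 2).** For any sequence of nominal sets, regret $O(\Gamma_T\lambda_{T,\delta})$ is achievable. This lowers the exponent in the squared-exponential bounds of Liu et al. from $3(d+1)/2$ to $d+1$. It also removes their assumptions that the posterior deviation is bounded below and the boundary score is bounded above.
- **Matching lower bounds (Theorems 3 and 4).** Staying safe under a noisy constraint costs $\Omega(\lambda_{T,\delta}\log T)$, even if $f$ is known. Following externally supplied safe sets costs $\Omega(\Gamma_T\lambda_{T,\delta})$. Neither iterated logarithm can be removed.

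Section 2 reviews earlier work. Section 3 gives the model, the algorithms and the upper bounds, Section 4 states the lower bounds, and Section 5 concludes. The appendices contain the remaining proofs. Throughout, a *query* is one oracle call, and a *stage* is the group of queries that follows one selection. Regret is charged per query.

## 2 Related Work

### 2.1 Safe Sequential Optimization

SafeOpt (Sui et al., 2015) competes with the best point reachable by local expansion of a safe seed, and Amani et al. (2020) study cumulative regret for safe Gaussian process bandits. Choosing an optimistic point and pulling it back to safety is a known device for linear constraints (Hutchinson et al., 2024), which we adapt to nonlinear ones. Our confidence bounds are the set-membership bounds of Scharnhorst et al. (2023). Our warm-up uses stable extrapolation of analytic functions (Demanet and Townsend, 2019). Iwazaki (2025) exploited the concentration of queries near an optimizer to sharpen classical regret bounds, and we use that idea too.

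### 2.2 Quantum Algorithms for Bandits and Bayesian Optimization

Wan et al. (2023) introduced the oracle model and counted stages by determinant growth. Dai et al. (2023) and Hikima et al. (2024) treated kernels without constraints. Both obtain the exponent $3(d+1)/2$ for the squared-exponential kernel. Iwazaki's (2026) improved information-gain bound would change these rates only by powers of $\log\log T$.

For linear rewards and constraints, Zhang et al. (2026) prove safe regret of order $\log^{3/2}T$ in the horizon, and Senge (2026) announces $\widetilde O(\log T)$. Liu, Li and Lui (2026a,b) prove lower bounds for unconstrained quantum multi-armed and linear bandits.

Our change-of-instance lemma is a complex-analytic version of the point-versus-interval argument of Liu, Li and Lui (2026a); see also Mande and de Wolf (2023). Iterated-logarithm lower bounds in sequential testing go back to Farrell (1964), and multiscale constructions with changing action sets appear in Li et al. (2019). Our stage count is related to the eluder dimension (Russo and Van Roy, 2013). Its proof borrows the use of polynomial powers from Bloom et al. (2012) and a monomial-order argument from Zaharjuta (1975).

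## 3 Quantum Safe Bayesian Optimization

### 3.1 Problem Definition and Formulation

Rescale the force box to $\mathcal A=[-1,1]^d$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,y)=\exp(-\|x-y\|^2/2l^2)$, with norm $\|\cdot\|_{\mathcal H}$.

**Assumption 1.** The objective and constraint satisfy $\|f\|_{\mathcal H},\|g\|_{\mathcal H}\le B$. A response at $x$ has mean $f(x)$ or $g(x)$ and variance at most $\sigma^2$. The positive numbers $l,B,\sigma$ are known.

This covers both noise models of Liu et al., and their exactly observed constraint.

A run with query points $x_1,\dots,x_T$ is *safe* if $g(x_t)\ge0$ for all $t$. Let $f^*=\max\{f(x):x\in\mathcal A,\ g(x)\ge0\}$, let $X^*$ be the set of feasible maximizers, and define

$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

The feasible set need not be convex or connected. To bound $R_T$ we add the following.

**Assumption 2.** A point $x_0$ and numbers $\gamma,\mu\in(0,1]$ are known such that $g(x_0)\ge\gamma$ and, for every $x\in\mathcal A$ with $|g(x)|\le\mu$, some $y\in\mathcal A$ satisfies $\langle\nabla g(x),y-x\rangle\ge\mu$.

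By compactness, such a $\mu$ exists whenever the Mangasarian–Fromovitz constraint qualification holds at every zero of $g$ in $\mathcal A$.

The function $\Delta(x)=(f^*-f(x))_++(-g(x))_+$ is continuous and subanalytic on $\mathcal A$, and it vanishes exactly on $X^*$. The Łojasiewicz inequality (Bierstone and Milman, 1988, Section 6) states that such a function on a compact set dominates a power of the distance to its zero set. Hence every instance has a constant $K$ and an integer $q_*\ge1$ with

$$\operatorname{dist}(x,X^*)\le K\Delta(x)^{1/q_*}\qquad(x\in\mathcal A).\tag{1}$$

The algorithms know neither $K$ nor $q_*$.

For nominal-set regret, an arbitrary nonempty compact set $\widehat S_s\subseteq\mathcal A$ is presented at the start of stage $s$. It may depend on the past, and the stage's queries must lie in it. We also allow up to $\log T$ fixed *review times*, at which the running stage is cut off. With $s(t)$ the stage containing query $t$,

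$$\widetilde R_T=\sum_{t=1}^T\Big(\max_{\widehat S_{s(t)}}f-f(x_t)\Big).$$

The setting of Liu et al. is the case with no review times.

The constants $c,C>0$ may change between occurrences. They depend only on $d,l,B,\sigma$, and on $\gamma,\mu$ when Assumption 2 is used.

### 3.2 The Proposed Method

#### 3.2.1 Overview

We replace the Gaussian process interval by the exact range of values consistent with the data. Each stage reduces that range by a constant factor at one point, at a regret cost of $O(\lambda_{T,\delta})$. The analysis then comes down to counting stages. A point that is promising but not certified safe is measured indirectly, from two safe points next to it.

#### 3.2.2 Quantum Oracle and Access Model

For $h\in\{f,g\}$ and $x\in\mathcal A$, a unitary $\mathcal O_x^h$ maps $|0\rangle$ to $\sum_\omega\sqrt{P(\omega)}\,|\omega\rangle|y(\omega)\rangle$, where $y$ is the response. In a query, the learner selects a classical point $x_t$ and applies one of its two oracles or an inverse, possibly controlled.

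The learner may keep a finite-dimensional quantum memory. Between queries it may apply any oracle-independent operation with finitely many classical outcomes. The outcomes so far, together with any nominal sets already presented, determine the next query.

#### 3.2.3 Quantum Mean Estimation

**Lemma 1** (Kothari and O'Donnell, 2023, Theorem 1.1, with median amplification). *For a response of variance at most $\sigma^2$, a quantum algorithm estimates the mean to accuracy $\epsilon$, with probability at least $1-\delta'$, using at most $C(1+\sigma/\epsilon)\log(2/\delta')$ queries.*

We call this algorithm QMC, and a call *accurate* if it meets its target. We assume nothing about its bias.

#### 3.2.4 Safe BO Loop with QMC Estimation

For each $h\in\{f,g\}$ the learner stores records $(x,\hat y,\epsilon)$ and maintains

$$\mathcal V_h=\{\phi\in\mathcal H:\ \|\phi\|_{\mathcal H}\le B,\ \ |\phi(x)-\hat y|\le\epsilon\text{ for every record of }h\}.$$

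Define

$$U_h(x)=\max_{\phi\in\mathcal V_h}\phi(x),\qquad L_h(x)=\min_{\phi\in\mathcal V_h}\phi(x),\qquad w_h=U_h-L_h\le2B.$$

When $\mathcal V_h$ is nonempty, the extrema are attained by weak compactness and are Lipschitz in $x$. A *refinement* of $h$ at $x$ adds a record at $x$ with tolerance $w_h(x)/10$. Its *width* is the value of $w_h(x)>0$ just before the record is added.

**Lemma 2 (Number of refinements).** *The following hold for the refinements of one function, however their points are chosen.*

1. *For $t\ge16$, at most $C\Gamma_t$ of them have width above $1/t$.*
2. *There is a constant $w_*>0$ with the following property. If $w\le w_*$, $q$ is a positive integer and $w^{1/q}\le1/2$, then any cube of half-side $w^{1/q}$ contains at most $Cq^d\log(1/w)$ refinements of width above $w^2$.*

Let $\bar m=O(\Gamma_T)$ be one more than the bound in part 1 for $t=T$. Put

$$H=\max\{1,\ 2\sqrt d\,B/l,\ 7dB/l^2\},\qquad \zeta=(\mu/24H)^2.$$

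For $x,y\in\mathcal A$ and $\|\phi\|_{\mathcal H}\le B$, the first two derivatives of $\xi\mapsto\phi(x+\xi(y-x))$ are bounded by $H$ (Appendix A).

**Lemma 3 (Warm-up).** *One can compute a set $Z$ of at most $C$ safe points and a tolerance $\epsilon_0\ge c$ such that records of $g$ on $Z$ with tolerance $\epsilon_0$ force $w_g\le\zeta$ on all of $\mathcal A$.*

Both lemmas are proved in Appendix A.

---

**Algorithm 1.** Every QMC call uses $\delta'=\delta/(|Z|+4\bar m)$. Stop after $T$ queries. If a maximization has an empty domain, spend the remaining queries at $x_0$.

*Warm-up.* Estimate $g$ on $Z$ to accuracy $\epsilon_0$ and record the results. Then repeat:

1. **Select.** Choose $x$ maximizing $U_f$ over $\{x\in\mathcal A:U_g(x)\ge0\}$. Let $w=\max\{w_f(x),w_g(x)\}$, attained by $h\in\{f,g\}$.
2. **Shift to safety.** If $L_g(x)\ge0$, put $u=0$ and $v=0$. Otherwise put $u=2w_g(x)/\mu$, take any $\bar g\in\mathcal V_g$, and let $v=y-x$, where $y\in\mathcal A$ maximizes $\langle\nabla\bar g(x),y-x\rangle$.
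3. **Evaluate.** If $w\le1/T$, spend all remaining queries at $x+uv$. Otherwise estimate $h(x+uv)$ and $h(x+2uv)$ to accuracy $w/60$, obtaining $\hat y_1$ and $\hat y_2$.
4. **Update.** Add the record $(x,\,2\hat y_1-\hat y_2,\,w/10)$ for $h$.

---

**Proposition 1 (Safe exploration).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 is safe and keeps $f\in\mathcal V_f$ and $g\in\mathcal V_g$ throughout.*

*Proof.* By Lemma 2 there are at most $|Z|+4\bar m$ QMC calls, so all are accurate with probability at least $1-\delta$. On this event we argue by induction over stages. Lemma 3 covers the warm-up.

If $L_g(x)\ge0$, then $x$ is safe. Otherwise $L_g(x)<0\le U_g(x)$, so $|g(x)|\le w_g(x)\le\zeta\le\mu$. For any $y'\in\mathcal A$, the function $\xi\mapsto(\bar g-g)(x+\xi(y'-x))$ is bounded by $\zeta$ on $[0,1]$, and its second derivative is bounded by $2H$. Taylor's formula at $\xi=\sqrt\zeta$ gives

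$$|\langle\nabla\bar g(x)-\nabla g(x),y'-x\rangle|\le(2+H)\sqrt\zeta\le\mu/8.$$

Apply this to the point supplied by Assumption 2 and to $y$. It follows that $\langle\nabla g(x),v\rangle\ge3\mu/4$. Since $2u\le4\zeta/\mu\le\mu/(2H)\le1$, both query points lie in $\mathcal A$. For $j=1,2$,

$$g(x+juv)\ge g(x)+\tfrac34\mu ju-\tfrac12H(ju)^2\ge-w_g(x)+\tfrac12\mu ju\ge0.$$

Finally, in either case,

$$|h(x)-2h(x+uv)+h(x+2uv)|\le Hu^2\le4H\zeta\,w_g(x)/\mu^2\le w/20.$$

The QMC errors add at most $3w/60$, so $h$ satisfies the new record. ∎

In the next two theorems, $T\ge16$ and $\delta\in(0,1/2]$.

**Theorem 1 (Regret against the global feasible optimum).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 is safe and satisfies (a) and (b).*

*(a) $R_T\le C\,\Gamma_T\,\lambda_{T,\delta}$.*

*(b) If $X^*$ is finite, then*

$$R_T\le C'\log T\cdot\log\frac{\log T}{\delta},$$

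*where $C'$ depends additionally only on $|X^*|$, $K$ and $q_*$.*

*(c) Let $q_T\le\sqrt{\log\log T}$ be positive integers tending to infinity, however slowly. A variant of Algorithm 1 is safe with probability at least $1-\delta$. On the same event, for every instance and all $T\ge T_0$, it has $R_T\le Cq_T^d\,\lambda_{T,\delta}\log T$. Here $T_0$ depends on the instance and on $(q_T)$.*

Externally supplied safe sets need only a simpler rule.

---

**Algorithm 2.** At stage $s$, choose $x$ maximizing $U_f$ over $\widehat S_s$. If $w_f(x)\le1/T$, query $x$ once and record nothing. Otherwise refine $f$ at $x$ by one QMC call, with accuracy $w_f(x)/10$ and $\delta'=\delta/(\bar m+\log T+1)$. A call that is cut off records nothing. If $\mathcal V_f$ is empty, query any point of $\widehat S_s$.

---

**Theorem 2 (Nominal-set regret).** *Under Assumption 1 alone, for any nominal sets, Algorithm 2 satisfies*

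$$\widetilde R_T\le C\,\frac{(\log T)^{d+1}}{(\log\log T)^d}\,\log\frac{\log T}{\delta}$$

*with probability at least $1-\delta$. With $\delta=1/T$, it satisfies $\mathbb E\widetilde R_T\le C\,\Gamma_T\log T$.*

Algorithm 2 queries only points of $\widehat S_s$, so it inherits any safety guarantee those sets carry. Both theorems are proved in Appendix B.

## 4 Lower Bounds

The following results apply to every learner of Section 3.2.2, including those that keep quantum memory throughout. They use only responses in $\{-\sigma,\sigma\}$. In both, $T\ge T_0(d,l,B,\sigma)$ and $1/T\le\delta\le1/4$.

**Theorem 3 (Cost of safety).** *There is a one-parameter family of instances with a common objective and a noisy constraint, satisfying Assumptions 1 and 2 and inequality (1) with common constants and $|X^*|=1$, for which the following holds. Suppose that on every member of the family a learner is safe with probability at least $1-\delta$, and is safe with $R_T\le R$ with probability at least $3/4$. Then*

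$$R\ge c\log T\cdot\log\frac{\log T}{\delta}.$$

This matches Theorem 1(b). The learner must approach the boundary through about $\log T$ scales, and the risks of crossing it at different scales add up.

**Theorem 4 (Cost of changing safe sets).** *If a learner guarantees $\widetilde R_T\le R$ with probability at least $1-\delta$ for all instances and nominal sets allowed in Theorem 2, then $R\ge c\,\Gamma_T\lambda_{T,\delta}$. Every learner also has worst-case expected nominal-set regret at least $c\,\Gamma_T\log T$. Both bounds hold for finite, increasing nominal sets that change only at review times.*

The minimax expected nominal-set regret in this protocol is therefore $\Theta\big((\log T)^{d+2}/(\log\log T)^d\big)$. Review times prevent a learner from keeping an early nominal set as its comparator by never ending the stage. The proofs are in Appendices C–E.

## 5 Conclusion

With quantum mean estimation, safe BO can compete with the true feasible optimum at a regret of order $\log T\log\log T$ in any fixed dimension, provided the boundary is regular and the optimizers are finitely many. Under a noisy constraint this order is optimal. We also determined the minimax nominal-set regret for externally revised safe sets.

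Several limits remain. We do not show that Theorem 1(a) is tight. Theorem 3 needs a noisy constraint, and Theorem 4 needs review times and sets that the learner does not control. The constants grow quickly with $d$, and the warm-up constant can be very large. The results concern query counts, assume exact maximization in the selection step, and have not been tested experimentally.

## Appendix A. Proofs of Lemmas 2 and 3

Let $G(x)=k(x,0)$. The functions $G(x)x^\alpha/(l^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). By Cauchy–Schwarz, every $h\in\mathcal H$ is entire, with

$$|h(z)|\le\|h\|_{\mathcal H}\,e^{\|\operatorname{Im}z\|^2/l^2}.$$

For a unit direction $e$, the reproducing property gives $|\partial_eh|\le\|h\|_{\mathcal H}/l$ and $|\partial_e^2h|\le\sqrt3\|h\|_{\mathcal H}/l^2$ on $\mathbb R^d$. These bounds justify the choice of $H$.

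Let $\mathcal P_n$ be the space of real polynomials of degree less than $n$ in each variable. Fix $y\in\mathbb R^d$, $\rho\in(0,1]$ and $\|h\|_{\mathcal H}\le2B$. Truncate the Taylor series of $z\mapsto h(y+\rho z)$ to $\mathcal P_n$. For any $r\ge2$, Cauchy's estimates bound the error on the closed unit polydisc by $2Bd\,2^de^{d\rho^2r^2/l^2}r^{-n}$. Taking $r=\sqrt n$ or $r=1/\rho$, the error is at most

$$Cn^{-n/4}\quad(\rho=1,\ n\ge4),\qquad C\rho^n\quad(\rho\le1/2).\tag{2}$$

**Lemma 4.** *Let $M\ge1$, $0<a\le1/2$, $x_1,\dots,x_m\in[-1,1]^d$ and $a_1,\dots,a_m\ge a$. Suppose $p_1,\dots,p_m\in\mathcal P_n$ are bounded by $M$ on the unit torus, and*

$$|p_s(x_i)|\le2a_i\quad(i<s),\qquad|p_s(x_s)|\ge4a_s.$$

*Then $m\le Cn^d\log(M/a)$.*

*Proof.* Put $r=d+1$, $\nu=rn$, $P_s=(p_s/M)^r\in\mathcal P_\nu$ and $b_i=(2a_i/M)^r$. Let $b=(2a/M)^r\le1$, so that $b_i\ge b$. Then $|P_s|\le1$ on the torus, $|P_s(x_i)|\le b_i$ for $i<s$, and $|P_s(x_s)|\ge2^rb_s$.

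For a polynomial $\varphi$, let $\|\varphi\|_2^2$ be the sum of its squared coefficients. This equals the mean of $|\varphi|^2$ on the torus. Define recursively

$$Q_s(\varphi)=\|\varphi\|_2^2+\sum_{i\le s}\tau_i\varphi(x_i)^2,\qquad Q_s'(\varphi)=\|\varphi\|_2^2+\sum_{i\le s}\tau_ib_i^{-2}\varphi(x_i)^2,$$

where

$$\tau_s=\frac{2^{-d}}{v_s},\qquad v_s=\max_{0\ne\varphi\in\mathcal P_\nu}\frac{\varphi(x_s)^2}{Q_{s-1}(\varphi)}>0.$$

Write $\det_jQ$ for the determinant of $Q$ on $\mathcal P_j$ in the monomial basis. The rank-one determinant formula gives

$$\det\nolimits_\nu Q_m=(1+2^{-d})^m.\tag{3}$$

Let $\varphi$ attain $v_s$. Then $P_s\varphi\in\mathcal P_{2\nu}$ and $Q'_{s-1}(P_s\varphi)\le Q_{s-1}(\varphi)$, by comparing terms. Hence

$$\frac{(P_s\varphi)(x_s)^2}{Q'_{s-1}(P_s\varphi)}\ge4^rb_s^2v_s.$$

Step $s$ therefore multiplies $\det_{2\nu}Q'$ by at least $1+4^r2^{-d}\ge9$, and

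$$\det\nolimits_{2\nu}Q_m'\ge9^m.\tag{4}$$

We next show that

$$\det\nolimits_{2\nu}Q_m\le(\det\nolimits_\nu Q_m)^{2^d}.\tag{5}$$

Order the monomials lexicographically. By Gram–Schmidt, $\det_jQ_m=\prod_\alpha\pi_j(\alpha)$, where $\pi_j(\alpha)$ is the minimum of $Q_m$ over polynomials in $\mathcal P_j$ with leading term $x^\alpha$.

Given $\beta\in\{0,\dots,2\nu-1\}^d$, put $\alpha=\lfloor\beta/2\rfloor$ coordinatewise. Multiplication by $x^{\beta-\alpha}$ maps $\mathcal P_\nu$ into $\mathcal P_{2\nu}$ and turns leading term $x^\alpha$ into $x^\beta$. It does not increase $Q_m$, because it preserves $\|\cdot\|_2$ and every $x_i$ lies in $[-1,1]^d$. Thus $\pi_{2\nu}(\beta)\le\pi_\nu(\alpha)$. Each $\alpha$ arises from $2^d$ values of $\beta$, which proves (5).

Since $Q'_m\le b^{-2}Q_m$, equations (3)–(5) give $9^m\le b^{-2(2\nu)^d}e^m$. Hence $m\le2(2\nu)^d\log(1/b)$. ∎

**Proof of Lemma 2.** List the refinements being counted in their order of occurrence, with points $x_s$ and widths $5a_s$. Let $h_s$ be the difference of the two members of $\mathcal V_h$ that attain $U_h(x_s)$ and $L_h(x_s)$ just before refinement $s$. Both satisfy all earlier records, so

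$$\|h_s\|_{\mathcal H}\le2B,\qquad|h_s(x_i)|\le a_i\quad(i<s),\qquad h_s(x_s)=5a_s.$$

Suppose all $a_s\ge a$, with $a\le1/2$, and truncate each $h_s$ with error at most $a$. The truncations satisfy the hypotheses of Lemma 4 with $M=2Be^{d/l^2}+1$.

For part 1, take $a=1/(5t)$, $y=0$ and $\rho=1$. By (2), $n=O(\log t/\log\log t)$ suffices.

For part 2, take $a=w^2/5$ and $\rho=w^{1/q}$, and rescale the cube to $[-1,1]^d$. With $n=3q$, the error in (2) is at most $Cw^3\le a$ once $w_*$ is small. ∎

**Proof of Lemma 3.** Let $\varrho=\min\{1,\gamma l/(B\sqrt d)\}$. Choose a cube of side $\varrho$ in $\mathcal A$ that contains $x_0$. It is safe because $g$ is $(B/l)$-Lipschitz. Let $Z$ be its tensor grid with $n\ge4$ equally spaced nodes per axis.

In one variable, the absolute values of the Lagrange polynomials sum on $[-1,1]$ to at most

$$\sum_{i=0}^{n-1}\frac{(2(n-1)/\varrho)^{n-1}}{i!\,(n-1-i)!}\le(4e/\varrho)^n.$$

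Thus $\max_{\mathcal A}|p|\le\Lambda\max_Z|p|$ for $p\in\mathcal P_n$, where $\Lambda=(4e/\varrho)^{dn}$.

A difference of two members of $\mathcal V_g$ is at most $2\epsilon_0$ in absolute value on $Z$. By (2), it is at most $2\Lambda\epsilon_0+(1+\Lambda)Cn^{-n/4}$ on $\mathcal A$. Choose $n$ so that the second term is at most $\zeta/2$, and put $\epsilon_0=\zeta/(4\Lambda)$. ∎

## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Work on the event of Proposition 1, and note that $\log(2/\delta')\le C\lambda_{T,\delta}$. The warm-up costs at most $C\lambda_{T,\delta}$.

Every $x^*\in X^*$ has $U_g(x^*)\ge0$. So the selected point satisfies $U_f(x)\ge f^*$ and $U_g(x)\ge0$, which gives

$$f^*-f(x)\le w,\qquad\Delta(x)\le2w.\tag{6}$$

Each query of the stage has regret at most $w+2uH\le(1+4H/\mu)w$. By Lemma 1 and $w\le2B$, a stage with $w>1/T$ costs at most $C\lambda_{T,\delta}$. A terminal stage with $w\le1/T$ costs at most $C$. If $m$ refinements are completed after the warm-up, then

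$$R_T\le C(m+1)\lambda_{T,\delta}.\tag{7}$$

*(a)* Lemma 2(1) gives $m\le C\Gamma_T$.

*(b)* Put $q=2q_*$. Choose $w_0\le\min\{w_*,1/16\}$ so small that

$$K(2w)^{1/q_*}\le w^{1/q}\le1/2\qquad\text{for all }w\le w_0,$$

and let $w_j=w_0^{2^j}$. At most $C\Gamma_{1/w_0}$ refinements have width above $w_0$.

By (1) and (6), a refinement with width in $(w_j^2,w_j]$ lies in one of $|X^*|$ cubes of half-side $w_j^{1/q}$. By Lemma 2(2), there are at most $C|X^*|q^d\log(1/w_j)$ of these. Only indices with $w_j>1/T$ occur, and over them $\sum_j\log(1/w_j)\le2\log T$. Hence $m\le C'\log T$, and (7) applies.

*(c)* Put $w_j=(\log T)^{-2^j}$. The variant runs in epochs and restricts Step 1 to a search region, which in epoch $0$ is $\mathcal A$. When the selected point $x$ in epoch $j$ has $1/T<w\le w_j$, the variant makes no query and starts epoch $j+1$. The new search region is the part of $\mathcal A$ in the cube of half-side $w_j^{1/q_T}$ centered at $x$. Proposition 1 still holds, since its proof uses only $U_g(x)\ge0$ about the selected point.

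For large $T$, we have $w_0\le w_*$ and $K(2w_j)^{1/q_*}\le w_j^{1/q_T}\le1/2$ for all $j$. If a search region meets $X^*$, then (6) holds in that epoch, and by (1) the next region meets $X^*$ too. So (6) and (7) hold throughout.

Epoch $0$ has at most $C\Gamma_{\log T}\le C\log T$ refinements. By Lemma 2(2), epoch $j+1$ has at most $Cq_T^d\log(1/w_j)$. Summing over $w_j>1/T$ gives $m\le Cq_T^d\log T$. ∎

**Proof of Theorem 2.** By Lemma 2, at most $\bar m$ calls are completed. At most $\log T+1$ are cut off by a review time or by the horizon. With probability at least $1-\delta$, all completed calls are accurate, and then $f\in\mathcal V_f$ throughout. In that case

$$\max_{\widehat S_s}f-f(x)\le U_f(x)-L_f(x)=w_f(x).$$

By Lemma 1, each call costs at most $C\lambda_{T,\delta}$. The single-query stages cost at most $1$ in total. This proves the first bound. The second follows because $\widetilde R_T\le2BT$ always. ∎

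## Appendix C. A Change-of-Instance Lemma

The hard instances have responses $\pm\sigma$. Up to a fixed unitary, the oracle for mean $m$ is the plane rotation by the angle $\vartheta(m)=\pi/4+\frac12\arcsin(m/\sigma)$. A *transcript* is the learner's classical history up to a fixed query, including the choice of that query.

**Lemma 5.** *Fix a learner, the nominal sets, and one of the two oracles. Let the other oracle have mean $h+zb$, where $|h|+8|b|\le\sigma/2$ on $\mathcal A$, and let $P_z$ be the law of the transcript for real $|z|\le8$. Let $E$ be a set of transcripts on which $\sum_t|b(x_t)|\le\sigma\kappa$. For an absolute constant $A\ge1$,*

$$|P_z(E)-P_0(E)|\le\frac{|z|}4e^{10\kappa},\tag{8}$$

$$\int_2^3P_z(E)\,dz\ge\Big(\frac{P_0(E)}{10}\,e^{-10\kappa}\Big)^A.\tag{9}$$

*Proof.* Purify the initial state, and refine each outcome so that it corresponds to a single Kraus operator. Each transcript $\omega$ then has an unnormalized state $\psi_\omega(z)$, with $P_z(\omega)=\|\psi_\omega(z)\|^2$.

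Up to fixed unitaries, a query to the varying oracle acts as $e^{i\vartheta Y}$, with $Y$ Hermitian and $\|Y\|\le1$. This includes controlled and inverse queries. So $\psi_\omega$ extends holomorphically to $|z|\le8$.

On the disc of radius $1/2$ we have $|\arcsin'|\le2/\sqrt3$. A query at $x$ therefore has $|\operatorname{Im}\vartheta|\le5|b(x)|/\sigma$, and operator norm at most $e^{5|b(x)|/\sigma}$. Measurements preserve the sum of squared norms over their outcomes. Induction on the number of queries gives

$$\sum_\omega\|\psi_\omega(z)\|^2\exp\Big(-\frac{10}\sigma\sum_t|b(x_t)|\Big)\le1.$$

The function $F(z)=\sum_{\omega\in E}\langle\psi_\omega(\bar z),\psi_\omega(z)\rangle$ is holomorphic and equals $P_z(E)$ for real $z$. By Cauchy–Schwarz, $|F|\le e^{10\kappa}$ on the disc. The Schwarz lemma gives (8).

Let $I=\int_2^3F\le1$, $\Phi(z)=\int_2^zF$ and $M=10e^{10\kappa}$. Then $|\Phi|\le M$ on the disc and $|\Phi|\le I$ on $[2,3]$. Let $1/A>0$ be the minimum, over $|z|=1$, of the harmonic measure of $[2,3]$ in the disc slit along $[2,3]$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|\Phi|\le M(I/M)^{1/A}$ on $|z|=1$. By Cauchy's estimate, $F(0)=\Phi'(0)$ obeys the same bound. Rearranging gives (9). ∎

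## Appendix D. Proof of Theorem 3

**The family.** Write $x^{(1)}$ for the first coordinate of $x$. With $a=\min\{B/(1+l),\sigma/20\}$, let

$$f(x)=a\,k(x,e_1),\qquad g_\theta(x)=aG(x)\big(\theta-x^{(1)}\big),\qquad\theta\in[0,\tfrac12].$$

Both norms are at most $B$, and $g_\theta(-e_1)\ge aG(e_1)$. If $|g_\theta(x)|$ is below a small constant, then $x^{(1)}\ge-1/2$ and $\partial_1g_\theta(x)\le-c$. So Assumption 2 holds uniformly in $\theta$, with $x_0=-e_1$ and $y=x-e_1/2$.

We have the identity

$$\|x-e_1\|^2-(1-\theta)^2=2(1-\theta)(\theta-x^{(1)})+\|x-\theta e_1\|^2.$$

It shows that $X^*=\{\theta e_1\}$ and that, for feasible $x$,

$$f^*-f(x)\ge c\big(\theta-x^{(1)}+\|x-\theta e_1\|^2\big).\tag{10}$$

An infeasible $x$ is within $C\Delta(x)$ of a feasible point. So (1) holds with $q_*=2$ and a common $K$.

Draw $\theta$ uniformly from $[0,\frac12]$, and let $\mathbb P$ be the joint law of $\theta$ and the run. Put $M_t=\max_{s\le t}x_s^{(1)}$. Let $\mathcal T$ be the set of powers of two in $[\sqrt T,T]$, and let $J=|\mathcal T|\asymp\log T$.

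**Step 1: low regret forces a close approach.** On a safe run, $\theta-M_t$ is nonnegative and nonincreasing. If also $R_T\le R$, then (10) gives

$$\sum_{t\in\mathcal T}t(\theta-M_t)\le2\sum_{s\le T}(\theta-M_s)\le C_0R.$$

Put $\kappa=1+8C_0R/J$. We may assume $\kappa\le T^{1/8}$, since otherwise the theorem holds for large $T$. On the runs above, at least $7/8$ of the times in $\mathcal T$ satisfy $\theta-M_t\le\kappa/t$. Hence

$$\frac1J\sum_{t\in\mathcal T}\mathbb P(0\le\theta-M_t\le\kappa/t)\ge\frac78\cdot\frac34>0.65.\tag{11}$$

**Step 2: the approach is rarely much closer.** We claim that a constant $\epsilon\in(0,1/100)$ satisfies, for all $t\le T$,

$$\mathbb P(0\le\theta-M_t<\epsilon/t)\le0.2.\tag{12}$$

Let $\phi(\theta)$ be the probability of this event given $\theta$. The ten events $\{0\le\theta+i\epsilon/t-M_t<\epsilon/t\}$, for $i=0,\dots,9$, are disjoint. Apply (8) to the first $t$ queries, with $b=aG/t$, $z=i\epsilon$ and $1$ in place of $\kappa$. For $\theta\le\frac12-9\epsilon/t$ this gives

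$$\sum_{i=0}^9\phi(\theta+i\epsilon/t)\le1+C\epsilon.$$

Integrating over these $\theta$ shows that the left side of (12) is at most $0.1+C\epsilon$, which proves the claim.

**Step 3: each time window carries a risk.** For $t\in\mathcal T$, put $t'=\lfloor\epsilon t/(4\kappa)\rfloor$, which is positive for large $T$. Let

$$E_{t,\theta}=\{0\le\theta-M_t\le\kappa/t,\ \ \theta-M_{t'}\ge4\kappa/t\}.$$

Since $\epsilon/t'\ge4\kappa/t$, equations (11) and (12) give

$$\frac1J\sum_{t\in\mathcal T}\mathbb P(E_{t,\theta},\ \theta\ge0.01)\ge0.4.$$

For $\theta\ge0.01$ and $z\in[2,3]$, let $\theta'=\theta-z\kappa/t$. It lies in $[0,\frac12]$ for large $T$. On $E_{t,\theta}$ we have $M_{t'}<\theta'<M_t$. So under $\theta'$, every transcript in $E_{t,\theta}$ has its first violation in the window $(t',t]$.

Apply (9) with $b=-aG\kappa/t$ and integrate over $\theta$. For each $z$, the map $\theta\mapsto\theta'$ is a translation. Jensen's inequality over $\theta$ and $t$ then gives

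$$\frac1J\sum_{t\in\mathcal T}\mathbb P\big(\text{first violation in }(t',t]\big)\ge\big(e^{-10\kappa}/25\big)^A.$$

Each time belongs to at most $1+\log_2(4\kappa/\epsilon)$ windows, and the probability of any violation is at most $\delta$. Therefore

$$\delta\big(1+\log_2(4\kappa/\epsilon)\big)\ge J\big(e^{-10\kappa}/25\big)^A.$$

Since $\kappa\ge1$, this implies $\kappa\ge c\log(J/\delta)$. For large $T$ it follows that $R\ge cJ\log(J/\delta)$. ∎

## Appendix E. Proof of Theorem 4

It suffices to prove the following claim. If $R\le T^{1/3}$ and every instance satisfies

$$P(\widetilde R_T\le R)\ge\tfrac34,\qquad P(\widetilde R_T>T^{1/3})\le\delta,\tag{13}$$

then $R\ge c\,\Gamma_T\lambda_{T,\delta}$.

The first assertion of the theorem follows, because it is trivial when $R>T^{1/3}$. For the second, suppose the worst-case expected regret is $R'\le T^{1/6}$. Markov's inequality then gives (13) with $R=4R'$ and $\delta=T^{-1/6}$.

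**Functions.** Let $z_0,\dots,z_N$, with $N+1=n^d$, be the equally spaced tensor grid in $[-\frac12,\frac12]^d$. Let $\ell_i$ be its Lagrange polynomials, and put

$$\psi_i=\frac{G\,\ell_i^2}{G(z_i)},\qquad\chi(x)=\sum_{i=0}^N\big(x^{(1)}-z_i^{(1)}\big)\psi_i(x).$$

The absolute coefficients of each $\ell_i$ sum to at most $(2n)^{dn}$. By the orthonormal basis in Appendix A, all these functions have norm at most $e^{Cn\log n}$. Take $n=\lfloor c\log T/\log\log T\rfloor$, with $c$ so small that this is at most $D=T^{1/100}$.

Let $\rho=T^{-1/3}$, and call $\{z_i+ue_1:|u|\le\rho\}$ *track* $i$. Each $\psi_i$ vanishes to second order at the other nodes. Also $\chi(z_i)=0$ and $\partial_1\chi(z_i)=1$. So at a point $z_i+ue_1$ of track $i$, Taylor's formula gives

$$\chi=u+O(D\rho^2),\qquad\psi_i=1+O(D\rho),\qquad\psi_{i'}=O(D\rho^2)\quad(i'\ne i).\tag{14}$$

Put $J=\lfloor(\log T)/24\rfloor$, $r_j=32^{-j}\rho$ and $\eta=T^{-1/10}$. Then $r_J\ge T^{-1/2}$ and $NJ\asymp\Gamma_T$.

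For $j=1,\dots,J$, draw independent pairs $(\iota_j,\xi_j)$ as follows. With probability $1-J^{-1/2}$ let $\iota_j=0$, and otherwise let $\iota_j$ be uniform on $\{1,\dots,N\}$. Independently, let $\xi_j$ be uniform on $[2,3]$. For $i\ge1$, set $\theta_{j,i}=\xi_j\mathbf 1\{\iota_j=i\}$, and define

$$f=\eta\Big(\chi+\sum_{j=1}^Jr_j\sum_{i=1}^N\theta_{j,i}\psi_i\Big).$$

Its norm is at most $2\eta D\to0$. Let $g$ be a fixed small positive multiple of $G$, so that every point is safe. Write $\mathbb P$ for the joint law of the instance and the run.

**Nominal sets.** Use $J-1$ review times to split the horizon into $J$ blocks of length at least $T/(2J)$. With $v_j=4\sum_{j'<j}r_{j'}$, define

$$y_{j,0}=z_0+v_je_1,\qquad y_{j,i}=z_i+\Big(v_j-r_j-\sum_{j'<j}r_{j'}\theta_{j',i}\Big)e_1\quad(i\ge1).$$

In block $j$, present $S_j=\{y_{j',i}:j'\le j,\ 0\le i\le N\}$. This set depends only on the pairs with index below $j$.

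By (14), and because $D\rho^2=o(r_J)$,

$$\frac{f(y_{j,0})}\eta=v_j+o(r_J),\qquad\frac{f(y_{j,i})}\eta=v_j-r_j+\sum_{j'\ge j}r_{j'}\theta_{j',i}+o(r_J).$$

The terms with $j'>j$ total at most $0.1r_j$. Points introduced before block $j$ have $f/\eta\le v_j-1.9r_{j-1}+o(r_J)$. Hence $y_{j,\iota_j}$ is optimal in $S_j$, and every other point of $S_j$ has gap at least $\eta r_j/2$.

Call block $j$ *solved* if more than half of its queries are at $y_{j,\iota_j}$. An unsolved block costs at least $T^{0.4}/(8J)>T^{1/3}$. By (13),

$$\sum_{j=1}^J\mathbb P(j\text{ is the first unsolved block})\le\delta.\tag{15}$$

**Most alternatives are weakly tested.** For $i\ge1$, let $b_{j,i}=\eta r_j\psi_i$. Let $W_{j,i}$ be the sum of $|b_{j,i}(x_t)|$ over all queries up to the end of block $j$. Put $\kappa=8(8R+1)/(\sigma NJ)$. Let $E_{j,i}$ be the event that:

- blocks $1,\dots,j-1$ are solved;
- more than half of the queries in block $j$ are at $y_{j,0}$;
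- $W_{j,i}\le\sigma\kappa$.

We show that

$$\frac1{NJ}\sum_{j,i}\mathbb P(E_{j,i},\ \iota_j=0)\ge\frac14.\tag{16}$$

By (13) and Markov's inequality, with probability at least $1/2$ we have both $\widetilde R_T\le R$ and at most $4\sqrt J$ nonzero indices $\iota_j$. On this event all blocks are solved. For large $T$, $4\sqrt J\le\min\{N,J\}/8$.

Call $i\ge1$ *quiet* if no $\iota_j$ equals $i$. A query at $x$ in block $j_0$ adds at most $2\eta r_{j_0}\sum_{i\text{ quiet}}|\psi_i(x)|$ to $\sum_j\sum_{i\text{ quiet}}W_{j,i}$. There are two cases.

- If $x$ is not optimal in $S_{j_0}$, the sum of the $|\psi_i(x)|$ is at most $2$ by (14). The contribution is then at most eight times the query's regret.
- If $x$ is optimal, it lies on no quiet track. The contribution is then $O(\eta ND\rho^3)\le1/T$.

The total is therefore at most $8R+1$. So at most $NJ/8$ pairs $(j,i)$ with $i$ quiet have $W_{j,i}>\sigma\kappa$. At most $NJ/8$ pairs have $i$ not quiet, and at most $NJ/8$ have $\iota_j\ne0$. Every remaining pair satisfies $E_{j,i}$ and $\iota_j=0$, which proves (16).

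**Change of instance.** Fix all pairs other than $(\iota_j,\xi_j)$. This fixes $S_1,\dots,S_j$, and makes $E_{j,i}$ a fixed set of transcripts ending with block $j$. Passing from $\iota_j=0$ to $\iota_j=i$ adds $\xi_jb_{j,i}$ to $f$. After this change, $E_{j,i}$ implies that $j$ is the first unsolved block.

Lemma 5 applies for large $T$. Using (9), and then Jensen's inequality over the other pairs,

$$\mathbb P(j\text{ is the first unsolved block})\ge\frac{J^{-1/2}}N\sum_{i=1}^N\Big(\frac{e^{-10\kappa}}{10}\,\mathbb P(E_{j,i}\mid\iota_j=0)\Big)^A.$$

Sum over $j$, and apply (15), (16) and Jensen's inequality once more. This gives

$$\delta\ge\sqrt J\,\big(e^{-10\kappa}/40\big)^A.$$

For large $T$, it follows that $\kappa\ge c\log(J/\delta)$. Hence $R\ge cNJ\log(J/\delta)\ge c\,\Gamma_T\lambda_{T,\delta}$. ∎

## References

Amani, S., M. Alizadeh, and C. Thrampoulidis (2020). Regret bounds for safe Gaussian process bandit optimization. arXiv:2005.01936.

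Bierstone, E. and P. Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.

Bloom, T., L. Bos, J.-P. Calvi, and N. Levenberg (2012). Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.* 106.

Dai, Z., G. K. R. Lau, A. Verma, Y. Shu, B. K. H. Low, and P. Jaillet (2023). Quantum Bayesian optimization. *NeurIPS*.

Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.

Hikima, Y., K. Murao, S. Takemori, and Y. Umeda (2024). Quantum kernelized bandits. *UAI*.

Hutchinson, S., B. Turan, and M. Alizadeh (2024). Directional optimism for safe linear bandits. *AISTATS*.

Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.

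Iwazaki, S. (2026). Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.

Kothari, R. and R. O'Donnell (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*.

Li, Y., Y. Wang, and Y. Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.

Liu, J., C. Liu, T. Rhone, and Y. Wang (2025). Quantum safe-set Bayesian optimization for quality improvement in fuselage assembly. arXiv:2511.22090.

Liu, M., Z. Li, and J. C. S. Lui (2026a). Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319.

Liu, M., Z. Li, and J. C. S. Lui (2026b). Regret bounds for quantum linear bandits. arXiv:2611.15237.

Mande, N. and R. de Wolf (2023). Tight bounds for quantum phase estimation and related problems. *ESA*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

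Russo, D. and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Scharnhorst, P., E. Maddalena, Y. Jiang, and C. Jones (2023). Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach. *IEEE Trans. Automat. Control* 68.

Senge, S. (2026). LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.59.

Steinwart, I., D. Hush, and C. Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.

Sui, Y., A. Gotovos, J. Burdick, and A. Krause (2015). Safe exploration for optimization with Gaussian processes. *ICML*.

Wan, Z., Z. Zhang, T. Li, J. Zhang, and X. Sun (2023). Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*.

Zaharjuta, V. P. (1975). Transfinite diameter, Čebyšev constants, and capacity for compacta in $\mathbb C^n$. *Math. USSR-Sbornik* 25.

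Zhang, R., J. Wu, and G. Lin (2026). Safe quantum stochastic linear bandits. arXiv:2611.29904.
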